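# Solving Convex Continuous Min-Max Programs with a Fixed Entropic Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**—Methods that combine the entropic regularization with the Remez exchange reach the optimum by sending the entropic parameter $p$ to infinity faster than $\ln m$, where $m$ is the number of indices. We ask whether $p$ has to grow at all if a most violated index is added at every iteration, repetitions included. For convex Lipschitz programs without semi-infinite constraints it does not: for each fixed $p>0$, every cluster point is optimal. If the convex functions span at most $r$ dimensions modulo constants, the errors of *any* $N$ iterates of the infinite run add up to $O(r\ln N)$, and the first $m$ errors add up to at most $(r/2+o(1))(\ln m)/p$. The constant $r/2$ is attained in Chebyshev approximation by a Haar system. When semi-infinite constraints are imposed by cutting planes, the answer is reversed: a schedule bounded away from zero makes all cluster points optimal on all feasible problems if and only if $p/\ln m\to\infty$. Moving the constraints into the entropic sum restores convergence at every fixed $p$ for convex Lipschitz data, without a constraint qualification.

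**Keywords**—Min-max Programs, Entropic Regularization, Exchange Methods, Semi-infinite Constraints, Last-iterate Convergence.

## 1. INTRODUCTION

The object of this paper is the program

$$(P)\qquad \min_{x\in X}F(x)\quad \text{s.t.}\quad G(x)\le 0, \tag{1}$$

where $F(x)=\max_{t\in T}f(t,x)$ and $G(x)=\max_{s\in S}g(s,x)$. The set $X\subset\mathbb R^n$ and the metric spaces $T,S$ are nonempty and compact, and $f,g$ are continuous. We assume that (P) is feasible, and we call it $(P_0)$ when the constraint $G\le0$ is absent. In either case $x^*$ denotes an optimal solution and $\alpha^*$ the optimal value.

A Remez-type method collects indices $t_0,t_1,\dots$ one at a time. The entropic regularization (Fang et al., 1997) replaces the maximum over the first $m$ of them by

$$F_p^m(x)=\frac1p\ln\sum_{i<m}\exp\{pf(t_i,x)\}, \tag{2}$$

which exceeds that maximum by at most $(\ln m)/p$. Sheu & Lin (2004) combined the two devices for $(P_0)$. Lin et al. (2012) extended the combination to (P), with cutting planes for the constraints. They add an index only when $F>F_p^m$ at the current point, and they keep $p\ge(\ln m)^2$. If $p$ stops growing, their guarantee is an error of at most $(\ln m)/p$. The Remez-type smoothing methods of Auslender et al. (2009) for convex programs also use parameters that tend to infinity. The exponential method of multipliers avoids this by reweighting a fixed finite family, and Tseng & Bertsekas (1993) prove its primal convergence for averages of the iterates.

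Large values of $p$ cause the overflow problem discussed by Lin et al. (2012), so it is natural to ask whether they are needed. We drop the test $F>F_p^m$ and always add a most violated index, even one that is already present. Our results are as follows.

1. For convex Lipschitz $(P_0)$ and every fixed $p>0$, the whole sequence $F(x_m)$ tends to $\alpha^*$ (Theorem 5). No averaging is used, and the solution need not be unique.
2. For convex $(P_0)$ whose functions span at most $r$ dimensions modulo constants, any $N$ errors add up to $O(r\ln N)$, wherever they occur in the run (Theorem 6). Affine data have $r\le n$.
3. In the same setting, the *sum* of the first $m$ errors is at most $r/2+o(1)$ times $(\ln m)/p$, the classical bound for *one* error. Equality holds for affine data with an interior solution satisfying a Haar condition (Theorems 7 and 8).
4. If cutting planes for $G\le0$ are added to this iteration and $\inf p_m>0$, then $p_m/\ln m\to\infty$ is exactly the condition under which all cluster points are optimal on all problems (Theorem 9). A different treatment of the constraints works at every fixed $p$ for convex Lipschitz data (Theorem 10).

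At fixed $p$ the iteration is an alternating form of fictitious play (Robinson, 1951; Danskin, 1954) for the payoff $e^{pf}$. The classical theory concerns empirical frequencies and values, not the points actually played. The closest quantitative result is the logarithmic regret bound of Hazan et al. (2007) for the follow-the-leader rule. For affine data it already gives $O(n\ln m)$ for the sum of the *first* $m$ errors, and we borrow its determinant argument. Such a bound still allows infinitely many errors of constant size.

To exclude these, we compare iterates with earlier iterates, as Shamir & Zhang (2013) do for the subgradient method. In their setting the comparison costs a logarithmic factor, which Harvey et al. (2019) showed to be real. We combine it with a rearrangement argument, modelled on an inequality of Bennett et al. (1981), and lose no such factor. The idea of counting the inaccurate rounds of an infinite run appears in Dann et al. (2017).

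Section 2 proves convergence, Section 3 gives the error bounds, and Section 4 treats the constraints. Section 5 contains examples that mark the limits of the results.

## 2. A FIXED-PARAMETER ALGORITHM AND ITS CONVERGENCE PROOF

Sections 2 and 3 deal with $(P_0)$. We use the following assumptions.

- **(A1)** $X$ is convex, and every $f(t,\cdot)$ is convex.
- **(A2)** The functions $f(t,\cdot)$ have a common Lipschitz constant on $X$.
- **(A3)** $f(t,x)=b(t)+\langle a(t),\varphi(x)\rangle$, with continuous $a:T\to\mathbb R^r$ and $\varphi:X\to\mathbb R^r$, where $r\ge1$.

Affine data satisfy all three with $r=n$. Let $\Omega>0$ be an upper bound for $|f(t,x)-f(t,y)|$ over $t\in T$ and $x,y\in X$.

**Algorithm 1**

**Initial** Fix $p>0$ and $x_0\in X$. Let $m=0$.

**Step 1.** Find $t_m\in T$ with $f(t_m,x_m)=F(x_m)$, and append it to the list of indices.

**Step 2.** Set $m=m+1$. Let $x_m$ be any minimizer of $F_p^m$ over $X$, and go to Step 1.

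We write

$$\gamma_m=F(x_m)-\alpha^*,\qquad L_m=F_p^m(x_m)-\frac{\ln m}{p}. \tag{3}$$

The number $L_m$ is computable for $m\ge1$, and it will turn out to be a lower bound on $\alpha^*$.

The analysis is carried out in a slightly wider setting, which is needed again in Section 4. Let $h_0,h_1,\dots$ be continuous convex functions on the convex set $X$. Suppose that each is bounded by $\omega$ in absolute value and has oscillation at most $\omega$. Let $x_m$ minimize $Z_m=\sum_{i<m}e^{h_i}$ over $X$, where $Z_0=0$, and define

$$V_m=Z_m(x_m),\qquad u_m=e^{h_m(x_m)}-1,\qquad d_m=Z_{m+1}(x_m)-V_{m+1}\ge0 .$$

Thus $d_m$ is the gain from re-solving the subproblem, and

$$V_m=m+\sum_{i<m}(u_i-d_i). \tag{4}$$

We also suppose that

$$h_m(x_j)\le h_j(x_j)\qquad\text{for all } j\le m. \tag{5}$$

Then $V_{k+1}\le Z_{k+1}(x_j)\le V_j+(k-j+1)(1+u_j)$ for $j\le k$, which by (4) reads

$$\sum_{m=j}^k(u_m-u_j)\le\sum_{m=j}^k d_m. \tag{6}$$

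Algorithm 1 fits this setting with $h_i=p(f(t_i,\cdot)-\alpha^*)$ and $\omega=p\Omega$. Indeed, $h_i(x^*)\le0\le h_i(x_i)$ gives $|h_i|\le\omega$, and Step 1 gives (5). In this case $u_m=e^{p\gamma_m}-1\ge p\gamma_m$.

Our first task is to bound

$$R(N)=\sup\Big\{\sum_{m\in K}d_m:\ K\subset\{0,1,2,\dots\},\ |K|\le N\Big\}.$$

Put $\Delta_{im}=h_i(x_m)-h_i(x_{m+1})$ and $w_{im}=\min\{e^{h_i(x_m)},e^{h_i(x_{m+1})}\}$.

**Lemma 1.**

*For all $m$ and all $y\in X$,*

$$Z_m(y)-V_m\ge\frac12\sum_{i<m}\min\{e^{h_i(x_m)},e^{h_i(y)}\}\,\big(h_i(y)-h_i(x_m)\big)^2. \tag{7}$$

*Moreover,*

$$d_m\le(1+u_m)\Delta_{mm}-\frac12\sum_{i\le m}w_{im}\Delta_{im}^2\le e^{\omega}\Delta_{mm}-\frac{e^{-\omega}}2\sum_{i\le m}\Delta_{im}^2. \tag{8}$$

**Proof.**

For $0\le\theta\le1$, optimality and convexity give

$$V_m\le Z_m(x_m+\theta(y-x_m))\le\sum_{i<m}\exp\{h_i(x_m)+\theta(h_i(y)-h_i(x_m))\},$$

with equality at $\theta=0$. Hence $\sum_{i<m}e^{h_i(x_m)}(h_i(y)-h_i(x_m))\ge0$. Now (7) follows from Taylor's inequality

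$$e^b-e^a\ge e^a(b-a)+\tfrac12\min\{e^a,e^b\}(b-a)^2 .$$

Next, write

$$d_m=\big[e^{h_m(x_m)}-e^{h_m(x_{m+1})}\big]-\big[Z_m(x_{m+1})-V_m\big].$$

Taylor's inequality for the first bracket and (7) for the second give the first inequality of (8). Since $d_m\ge0$, it forces $\Delta_{mm}\ge0$, and the second inequality follows. ■

If $B\succ0$ and $B'=B+aa^\top$, then $\det B=(1-a^\top B'^{-1}a)\det B'$. Therefore

$$a^\top B'^{-1}a\le-\ln(1-a^\top B'^{-1}a)=\ln\det B'-\ln\det B. \tag{9}$$

The next lemma uses (9) as in Hazan et al. (2007). Regularizing by the full Gram matrix is a device from Gaillard et al. (2019).

**Lemma 2.**

*Let $(\delta_{ij})$ be an $N\times N$ matrix of rank at most $r$, where $r\ge1$, with $|\delta_{ij}|\le\omega$. Then*

$$\sum_{j=1}^N\Big[e^\omega\delta_{jj}-\frac{e^{-\omega}}2\sum_{i\le j}\delta_{ij}^2\Big]\le e^{3\omega}r\ln(2N).$$

**Proof.**

The zero matrix is trivial, so we may assume that the rank equals $r$. Write $\delta_{ij}=\langle a_i,z_j\rangle$, where the $a_i$ span $\mathbb R^r$. Let

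$$Q=\sum_{i=1}^Na_ia_i^\top,\qquad\lambda=\frac1{2N^2-1},\qquad B_j=\lambda Q+\sum_{i\le j}a_ia_i^\top .$$

Since $z_j^\top Qz_j\le N\omega^2$, the $j$th term is at most

$$e^\omega\langle a_j,z_j\rangle-\frac{e^{-\omega}}2z_j^\top B_jz_j+\frac{\lambda N\omega^2e^{-\omega}}2\le\frac{e^{3\omega}}2a_j^\top B_j^{-1}a_j+\frac{\lambda N\omega^2e^{-\omega}}2 .$$

By (9), $\sum_ja_j^\top B_j^{-1}a_j\le r\ln(1+1/\lambda)=r\ln(2N^2)$. Also $\lambda N^2\le1$ and $\omega^2e^{-\omega}\le4e^{-2}<\ln2$. The total is therefore at most $\frac12e^{3\omega}r\ln(2N^2)+\frac12\ln2\le e^{3\omega}r\ln(2N)$. ■

**Proposition 3.**

*(a) If $h_i=b_i+\langle a_i,\varphi\rangle$ for one map $\varphi:X\to\mathbb R^r$, then $R(N)\le e^{3\omega}r\ln(2N)$.*

*(b) If the $h_i$ have a common Lipschitz constant, then $R(N)=O\big(N^{2n/(2n+1)}\ln(2N)\big)$.*

**Proof.**

Let $|K|\le N$. For (a), discard the terms with $i\notin K$ in (8) and apply Lemma 2 to $(\Delta_{im})_{i,m\in K}$.

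For (b), let $\epsilon=N^{-1/(2n+1)}$. Partition $X$ into $O(\epsilon^{-n})$ cells on each of which every $h_i$ varies by at most $\epsilon/2$. Divide $K$ into $O(\epsilon^{-2n})$ groups according to the cells containing $x_m$ and $x_{m+1}$. Put $y_i=(\Delta_{ii}-\epsilon)^+$.

If $i$ and $m$ lie in the same group, then $|\Delta_{im}-\Delta_{ii}|\le\epsilon$, so $|\Delta_{im}|\ge y_i$. By (8),

$$d_m\le e^\omega\epsilon+e^\omega y_m-\frac{e^{-\omega}}2\sum_i y_i^2,$$

where $i\le m$ runs over the group of $m$. Apply Lemma 2 to each group with $\delta_{im}=y_i$ and $r=1$. This gives $\sum_{m\in K}d_m\le e^\omega\epsilon N+O(\epsilon^{-2n}\ln(2N))$, as required. ■

The following lemma is the main step. It transfers a bound on arbitrary sums of the $d_m$ to arbitrary sums of the $u_m$. Define

$$\Theta(N)=\sum_{\nu\ge N}\frac{R(2\nu)}{\nu(\nu+1)} .$$

The series converges in both cases of Proposition 3.

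**Lemma 4.**

*(a) Suppose that, in addition to (6), some $\beta\in\mathbb R$ satisfies*

$$\sum_{m=0}^k(u_m-\beta)\le\sum_{m=0}^kd_m\qquad\text{for all }k. \tag{10}$$

*Then $\sum_{m\in K}(u_m-\beta)\le N\Theta(N)$ for every set $K$ of $N\ge1$ iterations. In particular, $\limsup u_m\le\beta$ if $\Theta(1)<\infty$.*

*(b) If (6) holds and $\Theta(1)<\infty$, then $u_m\to\inf_ju_j$.*

**Proof.**

(a) Fix $M>\max K$. Arrange the numbers $(u_m-\beta)^+$ with $m<M$ as $v_1\ge v_2\ge\cdots$, and continue the list by zeros. Let $U_\nu=v_1+\dots+v_\nu$. For $\nu\ge1$, the set $E=\{m<M:u_m>\beta+v_{\nu+1}\}$ has at most $\nu$ elements, and

$$U_\nu-\nu v_{\nu+1}=\sum_{m\in E}(u_m-\beta-v_{\nu+1}).$$

Split $E$ into maximal blocks of consecutive integers. For a block $\{j+1,\dots,k\}$ with $j\ge0$ we have $u_j\le\beta+v_{\nu+1}$. By (6), this block contributes at most $\sum_{m=j}^kd_m$. A block $\{0,\dots,k\}$ contributes at most $\sum_{m=0}^kd_m$, by (10).

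The blocks, with their predecessors $j$ adjoined, are disjoint and contain at most $2\nu$ integers in all. Hence $U_\nu-\nu v_{\nu+1}\le R(2\nu)$, that is,

$$\frac{U_\nu}{\nu}-\frac{U_{\nu+1}}{\nu+1}\le\frac{R(2\nu)}{\nu(\nu+1)} .$$

Sum over $\nu\ge N$. Since $U_\nu/\nu\to0$, we obtain $\sum_{m\in K}(u_m-\beta)\le U_N\le N\Theta(N)$.

If $\Theta(1)<\infty$, then $\Theta(N)\to0$. So for each $\epsilon>0$, only finitely many $u_m$ can exceed $\beta+\epsilon$.

(b) Apply (a) to the sequences started at $j$, with $\beta=u_j$. Condition (10) is then a case of (6). Thus $\limsup u_m\le u_j$ for every $j$. ■

**Theorem 5.**

*Let $(P_0)$ satisfy (A1) and at least one of (A2) and (A3). For every $p>0$, Algorithm 1 satisfies $L_m\le\alpha^*\le F(x_m)$, and both $L_m$ and $F(x_m)$ tend to $\alpha^*$. In particular, every cluster point of $\{x_m\}$ is optimal.*

**Proof.**

We have $V_m\le Z_m(x^*)\le m$. By (4), this is (10) with $\beta=0$. Proposition 3 and Lemma 4 give $u_m\to0$, so $\gamma_m\to0$. Also $m-R(m)\le V_m\le m$ by (4), where $R(m)=o(m)$. The claims on $L_m=\alpha^*+p^{-1}\ln(V_m/m)$ follow. ■

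Consequently, for any $\gamma>0$, the test $F(x_m)\le L_m+\gamma$ is passed after finitely many iterations and certifies an error of at most $\gamma$.

## 3. ERROR BOUNDS

**Theorem 6.**

*Let $(P_0)$ satisfy (A1) and (A3). For every set $K$ of $N\ge1$ iterations of Algorithm 1,*

$$\sum_{m\in K}\gamma_m\le\frac{e^{3p\Omega}}{p}\,r\ln(11N). \tag{11}$$

*For $p=1/(3\Omega)$ the right side is at most $9r\Omega\ln(11N)$. With this $p$ and $0<\gamma\le\Omega$, the number $N(\gamma)$ of iterates of the infinite run with $\gamma_m>\gamma$ satisfies*

$$N(\gamma)\le\frac{18r\Omega}{\gamma}\ln\frac{99r\Omega}{\gamma}. \tag{12}$$

**Proof.**

Summation by parts gives

$$\sum_{\nu\ge N}\frac{\ln(4\nu)}{\nu(\nu+1)}=\frac{\ln(4N)}N+\sum_{\nu>N}\frac1\nu\ln\frac{\nu}{\nu-1}\le\frac{\ln(4N)+1}{N}\le\frac{\ln(11N)}N .$$

Now (11) follows from Proposition 3(a), Lemma 4(a) with $\beta=0$, and $p\gamma_m\le u_m$. The second claim holds because $3e<9$.

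By Theorem 5, $N(\gamma)$ is finite. If it is positive, then $y=11N(\gamma)$ and $B=99r\Omega/\gamma$ satisfy $y\le B\ln y$. Since $\ln y\le y/(2B)+\ln B$, we get $y\le2B\ln B$, which is (12). ■

With $p=1/(3\Omega)$, every exponent $p(f(t_i,x)-F(x_0))$ lies in $[-1,1]$ on all of $X$. A single shift at the start therefore removes the overflow problem.

Assumption (A3) can often be arranged. If $F$ is finite and convex on a neighborhood of $X$, we may take its tangent planes at the points of $X$ as the family $f(t,\cdot)$, and then $r=n$.

Asymptotically, the factor $e^{3p\Omega}$ in (11) can be replaced by $1/2$ for the initial segments of the run. The proof rests on the following form of (4), where $D_m=Z_m(x^*)-V_m$:

$$\sum_{i<m}d_i=\sum_{i<m}u_i+\sum_{i<m}\big(1-e^{h_i(x^*)}\big)+D_m. \tag{13}$$

All terms on the right are nonnegative. From now on we put $a_i=p\,a(t_i)$ and $A_m=\sum_{i\le m}a_ia_i^\top$.

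**Theorem 7.**

*Let $(P_0)$ satisfy (A1) and (A3). For every $p>0$ and every run of Algorithm 1,*

$$\sum_{m<M}\gamma_m\le\Big(\frac r2+o(1)\Big)\frac{\ln M}{p}\qquad(M\to\infty).$$

**Proof.**

By (13), it suffices to show that $\sum_{m<M}d_m\le(r/2+o(1))\ln M$. If all $a_i$ vanish, so do all $d_m$. Otherwise we work in the span of the $a_i$, and so may assume that it is $\mathbb R^r$.

Let $c=e^{-\omega}$ and fix $0<\epsilon<c/2$. By Theorem 5, there is $m_0$ such that $A_{m_0}\succ0$ and $u_m\le\epsilon$ for $m>m_0$. The implied constants below do not depend on $M$.

*Most weights are at least $1-\epsilon$.* For $m\le M$, Proposition 3(a), (13) and (7) give

$$\sum_{i<m}\big(1-e^{h_i(x^*)}\big)=O(\ln M),\qquad\sum_{i<m}\big(h_i(x^*)-h_i(x_m)\big)^2=O(\ln M).$$

If $e^{h_i(x_m)}<1-\epsilon$, then either $e^{h_i(x^*)}<1-\epsilon/2$ or $h_i(x^*)-h_i(x_m)\ge\epsilon/2$. Apply this at $m$ and at $m+1$. We find a positive $\ell=O(\ln M)$ such that, for every $m<M$, at most $\ell$ indices $i\le m$ have $w_{im}<1-\epsilon$.

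*Exceptional iterations.* Let $K$ consist of those $i<M$ for which $i\le m_0$ or $a_i^\top A_i^{-1}a_i>\epsilon/\ell$. By (9),

$$\sum_{m_0<i<M}a_i^\top A_i^{-1}a_i=O(\ln M),$$

so $|K|=O(\ln^2M)$. Proposition 3(a) then gives $\sum_{m\in K}d_m=O(\ln\ln M)$.

*The other iterations.* Let $m<M$ with $m\notin K$. Write $A_m=A_m'+A_m''$, where $A_m'$ collects the terms with $i\in K$. Each term of $A_m''$ satisfies $a_ia_i^\top\preceq(\epsilon/\ell)A_i\preceq(\epsilon/\ell)A_m$. Those among them with $w_{im}<1-\epsilon$ therefore add up to at most $\epsilon A_m$. Hence

$$\sum_{i\le m}w_{im}a_ia_i^\top\succeq cA_m'+(1-\epsilon)A_m''-\epsilon A_m\succeq(1-2\epsilon)B_m,$$

where $B_m=\frac c2A_{m_0}+A_m''$. Since $\Delta_{im}=\langle a_i,\varphi(x_m)-\varphi(x_{m+1})\rangle$, maximizing the first quadratic expression in (8) yields

$$d_m\le\frac{(1+\epsilon)^2}{2(1-2\epsilon)}\,a_m^\top B_m^{-1}a_m .$$

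By (9), the sum of $a_m^\top B_m^{-1}a_m$ over these $m$ is at most $r\ln M+O(1)$. Letting $M\to\infty$ and then $\epsilon\to0$ completes the proof. ■

Under a nondegeneracy condition this bound is attained, whatever the data and the starting point. Let $T^*=\{t:f(t,x^*)=\alpha^*\}$.

**Theorem 8.**

*In $(P_0)$, let $X$ be convex and $f(t,x)=b(t)+\langle a(t),x\rangle$ with $a$ continuous. Suppose that $x^*$ is an interior point of $X$, and that $0$ is not a convex combination of $n$ or fewer vectors $a(t)$ with $t\in T^*$. Then, for every $p>0$, every run of Algorithm 1 satisfies $\|x_m-x^*\|=O(1/m)$ and*

$$\sum_{m<M}\gamma_m=\Big(\frac n2+o(1)\Big)\frac{\ln M}{p}.$$

**Proof.**

We first note that, for a probability measure $\mu$ on $T^*$,

$$\int a\,d\mu=0\quad\Longrightarrow\quad\int aa^\top d\mu\succ0. \tag{14}$$

Otherwise the compact set $a(\operatorname{supp}\mu)$ would lie in a hyperplane and contain $0$ in its convex hull. Carathéodory's theorem would then contradict the hypothesis.

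Since $x^*$ is an interior minimizer, some such $\mu$ has $\int a\,d\mu=0$. By (14), $\max_{t\in T^*}\langle a(t),v\rangle>0$ for every unit vector $v$. Thus $F(x)-\alpha^*\ge\kappa\|x-x^*\|$ for some $\kappa>0$, and Theorem 5 gives $y_m:=x_m-x^*\to0$. From $h_m(x^*)\le0\le h_m(x_m)$ we get $h_m(x^*)\to0$, and hence $\operatorname{dist}(t_m,T^*)\to0$. We now evaluate the terms of (13).

*The sum of the $d_m$.* For large $m$ we have $\nabla Z_m(x_m)=0$. Dividing by $m$, we see that every weak cluster point $\mu$ of the empirical measures of $t_0,\dots,t_{m-1}$ satisfies $\int a\,d\mu=0$. It is also carried by $T^*$. By (14), all cluster points of $A_m/m$ are positive definite, so the eigenvalues of $A_m$ are of exact order $m$.

On the convex hull of $x_m,x_{m+1},x^*$, the Hessians of $Z_m$ and $Z_{m+1}$ are uniformly $A_m+o(m)$. Moreover $\nabla Z_{m+1}(x_m)=(1+u_m)a_m$ and $\nabla Z_{m+1}(x_{m+1})=0$. Taylor's formula gives

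$$x_m-x_{m+1}=A_m^{-1}a_m+o(1/m),\qquad d_m=\tfrac12a_m^\top A_m^{-1}a_m+o(1/m).$$

Here $a_m^\top A_m^{-1}a_m=O(1/m)$. By the equality in (9), this number differs from $\ln\det A_m-\ln\det A_{m-1}$ by $O(1/m^2)$. Therefore $d_m=O(1/m)$ and $\sum_{m<M}d_m=(n/2+o(1))\ln M$.

*The term $D_m$.* Taylor's formula at $x_m$ shows that $D_m$ is of exact order $m\|y_m\|^2$. By (13), $D_{m+1}\le D_m-u_m+d_m$. So $E_m=mD_m$ satisfies

$$E_{m+1}\le E_m+D_m-(m+1)p\kappa\|y_m\|+O(1).$$

Since $D_m=o(m\|y_m\|)$, there are $c_1,c_2>0$ with $E_{m+1}\le E_m-c_1\sqrt{E_m}+c_2$ for large $m$. Hence $E_m$ is bounded. It follows that $D_m=O(1/m)$ and $\|y_m\|=O(1/m)$.

*The middle sum.* Let $t_m^*\in T^*$ be nearest to $t_m$. From $f(t_m,x_m)\ge f(t_m^*,x_m)$ we obtain

$$0\le\alpha^*-f(t_m,x^*)\le\langle a(t_m)-a(t_m^*),y_m\rangle=o(1/m).$$

Thus $\sum_{m<M}(1-e^{h_m(x^*)})=o(\ln M)$.

Now (13) gives $\sum_{m<M}u_m=(n/2+o(1))\ln M$. The result follows because $u_m=p\gamma_m+O(1/m^2)$. ■

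Theorem 8 covers the Chebyshev approximation of a continuous function by an $n$-dimensional Haar space not containing it, provided that the best coefficient vector is interior to $X$. Indeed, each extremal point is active with one sign only, and the evaluation vectors at $n$ distinct points are independent.

In the setting of Theorem 8 we also have $\limsup_{\gamma\to0}\gamma N(\gamma)\ge n/(2p)$. For if $N(\gamma)\le c/\gamma$ for all small $\gamma$, then the $N$th largest error is eventually at most $c/N$, and the first $M$ errors add up to at most $c\ln M+O(1)$. So (12) is sharp apart from its logarithm and a constant factor.

## 4. SEMI-INFINITE CONSTRAINTS

We return to (P). The first possibility is to impose the constraints by cutting planes, as Lin et al. (2012) do, while adding an objective index at every iteration.

**Algorithm 2**

**Initial** Fix positive numbers $p_1,p_2,\dots$ and $x_0\in X$. Let $X_0=X$ and $m=0$.

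**Step 1.** Find $t_m$ and $s_m$ with $f(t_m,x_m)=F(x_m)$ and $g(s_m,x_m)=G(x_m)$. Put $X_{m+1}=\{x\in X_m:g(s_m,x)\le0\}$.

**Step 2.** Set $m=m+1$. Let $x_m$ minimize $F_{p_m}^m$ over $X_m$, and go to Step 1.

An earlier iterate may now be cut off, so the derivation of (6) fails. This is a real obstruction. Part (a) below is the usual argument, as in Theorem 5 of Lin et al. (2012). Part (b) is its converse.

**Theorem 9.**

*Let $\inf p_m>0$.*

*(a) If $p_m/\ln m\to\infty$, then every cluster point of Algorithm 2 is optimal for (P).*

*(b) Otherwise there are a feasible program (P) on a rectangle in $\mathbb R^2$, with $f$ and $g$ affine in $x$, and a run of Algorithm 2 that has a non-optimal cluster point.*

**Proof.**

(a) Let $x_j$ and $x_m$, with $j<m$, be consecutive terms of a convergent subsequence. By uniform continuity,

$$F(x_j)=f(t_j,x_m)+o(1)\le F^m_{p_m}(x^*)+o(1)\le\alpha^*+\frac{\ln m}{p_m}+o(1).$$

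Similarly $G(x_j)=g(s_j,x_m)+o(1)\le o(1)$. So the limit is optimal.

(b) Choose $C\ge1$ such that $p_m\le C\ln m$ for infinitely many $m$, and let $c=1/(8C)$. Take

$$x=(v,y)\in X=[-2,2]\times[-1,1],\qquad T=\{-1,0,1\},\qquad f(t,x)=y+c(tv-|t|).$$

Then $F=y+c(|v|-1)^+$. The constraints will form a rising floor. While the floor is tilted, copies of the index $t=1$ accumulate. When the tilt is removed, these copies push the iterate to $v=-2$.

*The tilts.* Put $\theta_0=v_0=t_0=0$. For $m\ge1$, let $N_-,N_0,N_+$ count the values $-1,0,1$ among $t_0,\dots,t_{m-1}$, and let $q=cp_m$. Given $\theta_m$, let $v_m$ minimize the convex function

$$\psi_m(v)=\frac1q\ln\big(N_0+N_+e^{q(v-1)}+N_-e^{-q(v+1)}\big)-\theta_mv$$

over $[-2,2]$. Set $t_m=\operatorname{sign}v_m$ if $|v_m|>1$, and $t_m=0$ otherwise. The derivative $\psi_m'(v)$ has the sign of

$$(1-\theta_m)N_+e^{q(v-1)}-\theta_mN_0-(1+\theta_m)N_-e^{-q(v+1)}. \tag{15}$$

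We choose the $\theta_m$ in stages $j=1,2,\dots$. Stage $j$ begins at some $m_0\ge1$ and uses $\theta_m=\theta=4^{-j}$. Put $W=\theta N_0+(1+\theta)N_-$. Evaluating (15) at $v=\pm1$ gives

$$\begin{aligned}t_m=1&\ \Longrightarrow\ (1-\theta)N_+\le W,\\ t_m=0&\ \Longrightarrow\ (1-\theta)N_+\ge\theta N_0,\\ t_m=-1&\ \Longrightarrow\ (1-\theta)N_+\ge e^{2q}W.\end{aligned}$$

Suppose that the stage were continued indefinitely. Since $W$ is nondecreasing, the first implication gives $(1-\theta)N_+\le\max\{m_0,W+1\}$ throughout. As $q$ is bounded away from zero, the third then bounds $W$ whenever $t_m=-1$. Hence $N_-$ stays bounded. The second gives $N_0\le\max\{m_0,N_+/\theta+1\}$, so $N_+$ grows linearly in $m$.

There is therefore an $m>m_0$ with $p_m\le C\ln m$ and $N_+>\sqrt m\,N_-$. End the stage at this $m$ by taking $\theta_m=0$ instead. Since $e^{4q}\le\sqrt m$, the expression (15) is positive on $[-2,2]$, and so $v_m=-2$. The next stage begins at $m+1$.

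*The constraints.* We have $\theta_m\to0$ and $\sum_m|\theta_{m+1}-\theta_m|=2/3$. Define $\phi_m(v)=b_m-c\theta_mv$, where

$$b_0=-1,\qquad b_{m+1}=b_m+2c|\theta_{m+1}-\theta_m|+(1-4c/3)2^{-m-1}.$$

On $[-2,2]$ we have $\phi_0=-1$, $\phi_{m+1}-\phi_m\ge2^{-m-2}$, and $\phi_m\to0$ uniformly. Let $S=\{0\}\cup\{1/k:k\ge1\}$ and

$$g(0,x)=0,\qquad g(1/k,x)=8^{-k^2}(\phi_k(v)-y).$$

Then $g$ is continuous, the feasible set is $\{x\in X:y\ge0\}$, and $\alpha^*=0$.

On the graph of $\phi_m$, the unique most violated constraint is $k=m+1$, because $8^{-(m+1)^2}2^{-m-2}>8^{-(m+2)^2}$. The function $F^m_{p_m}$ increases with $y$ and equals $b_m+c\psi_m(v)$ on that graph. Starting from $x_0=(0,-1)$, induction shows that $x_m=(v_m,\phi_m(v_m))$ is a run of Algorithm 2, with $X_m=\{x\in X:y\ge\phi_m(v)\}$. It has the cluster point $(-2,0)$, where $F=c>\alpha^*$. ■

The remedy is to let the constraints enter the same sum as the objective. We compare the two kinds of violation through the function $\max\{F-\alpha,G\}$, which is familiar from constrained level methods (Lemaréchal et al., 1995). The level $\alpha$ is supplied by the sum itself.

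**Algorithm 3**

**Initial** Fix $p>0$, $x_0\in X$ and $\alpha_0\le\alpha^*$, for instance $\alpha_0=\min_Xf(t,\cdot)$ for some $t$. Let $m=0$.

**Step 1.** Among the functions $p(f(t,\cdot)-\alpha_m)$, $t\in T$, and $pg(s,\cdot)$, $s\in S$, let $h_m$ be one that is largest at $x_m$.

**Step 2.** Set $m=m+1$. Let $x_m$ minimize $Z_m=\sum_{i<m}e^{h_i}$ over $X$, with value $V_m$.

**Step 3.** Set $\alpha_m=\max\big\{\alpha_{m-1},\ \frac1p\ln\big(V_m/\sum_{i<m}e^{-p\alpha_i}\big)\big\}$, and go to Step 1.

The subproblems have no constraints other than $x\in X$.

**Theorem 10.**

*Let (P) be feasible, and let both $f$ and $g$ satisfy (A1) and (A2). For every $p>0$, Algorithm 3 satisfies $\alpha_m\uparrow\alpha^*$, and every cluster point of $\{x_m\}$ is an optimal solution of (P).*

**Proof.**

Suppose that $\alpha_i\le\alpha^*$ for $i<m$. Both kinds of term then satisfy $h_i(x^*)\le p(\alpha^*-\alpha_i)$. Hence $V_m\le e^{p\alpha^*}\sum_{i<m}e^{-p\alpha_i}$, and $\alpha_m\le\alpha^*$. By induction, $\alpha_m$ increases to some $\bar\alpha\le\alpha^*$. In particular the $h_i$ are uniformly bounded, and Proposition 3(b) applies.

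Let $\Psi_m=\max\{F-\alpha_m,G\}$. Since $\alpha_m\le\alpha^*$, we have $\Psi_m\ge0$ on $X$, and so $u_m\ge0$. For $j\le m$,

$$h_m(x_j)\le p\Psi_m(x_j)\le p\Psi_j(x_j)=h_j(x_j),$$

which is (5). By Lemma 4(b), $u_m\to\inf_ju_j$.

Step 3 gives $V_m\le\sum_{i<m}e^{p(\bar\alpha-\alpha_i)}=m+o(m)$. By (4), $\sum_{i<m}u_i\le R(m)+o(m)=o(m)$, so the infimum is zero. Thus $\Psi_m(x_m)\to0$. Every cluster point $\bar x$ therefore satisfies $G(\bar x)\le0$ and $F(\bar x)\le\bar\alpha\le\alpha^*$. It is optimal, and $\bar\alpha=\alpha^*$. ■

Theorem 10 applies in particular to the program of Theorem 9(b), which has no Slater point. When a Slater point is available, the standard exact penalty also carries over the error bound.

**Corollary 11.**

*Let $f$ and $g$ satisfy (A1), and (A3) with the same $\varphi$. Let $\Omega_g$ bound the oscillations of the $g(s,\cdot)$, and suppose that $G(\hat x)=-\sigma<0$ for some $\hat x\in X$. Take $\rho\ge2\Omega/\sigma$ and $\tilde\Omega=\Omega+\rho\Omega_g$. Apply Algorithm 1 with $p=1/(3\tilde\Omega)$ to the family $f(t,\cdot)+\lambda g(s,\cdot)$ indexed by $T\times S\times[0,\rho]$. Then every set $K$ of $N\ge1$ iterations satisfies*

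$$\sum_{m\in K}\max\Big\{|F(x_m)-\alpha^*|,\ \frac\rho2G(x_m)^+\Big\}\le9r\tilde\Omega\ln(11N).$$

**Proof.**

The maximal function of the family is $\tilde F=F+\rho G^+$. For $x\in X$ put $\eta=G(x)^+$. The point $x+\frac{\eta}{\eta+\sigma}(\hat x-x)$ is feasible, so convexity gives

$$\alpha^*\le F(x)+\Omega\eta/\sigma\le F(x)+\rho\eta/2 .$$

Hence $\tilde F-\alpha^*\ge\max\{|F-\alpha^*|,\rho G^+/2\}$ and $\min_X\tilde F=\alpha^*$. Now apply Theorem 6. ■

## 5. EXAMPLES

The following instances of $(P_0)$ can be followed by hand.

**Example 12.** *The exponential is essential.*

Let $X=[-1,1]$, $T=\{-1,1\}$ and $f(t,x)=tx$. Start at $x_0=0$ and break ties in favor of $t=1$. Algorithm 1 gives $x_1=-1$ and, for $k\ge1$,

$$x_{2k}=0,\qquad x_{2k+1}=\max\Big\{-1,\ -\frac1{2p}\ln\Big(1+\frac1k\Big)\Big\}.$$

The first $M$ errors add up to $\frac1{2p}\ln M+O(1)$, in agreement with Theorem 8. In the limiting case $p=0$ one minimizes the plain sum $\sum_{i<m}t_ix$. Every odd iterate is then $\pm1$ and has error $1$.

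**Example 13.** *Convexity is essential.*

Let $X=[0,1]$, $T=\{0,1\}$ and

$$f(0,x)=-x+5x(1-x),\qquad f(1,x)=2x-1+5x(1-x).$$

Each $F_p^m$ is a $2$-Lipschitz function plus $5x(1-x)$, so its minimizers are endpoints. At $x=0$ the index $0$ is selected. If $x_m=0$ for all large $m$, then $F_p^m(0)-F_p^m(1)\to1$, which is impossible. So for every fixed $p$ we have $x_m=1$ infinitely often, although $F(1)=1>F(0)=0$.

**Example 14.** *A large error can occur arbitrarily late.*

Let $X=[-1,1]$, $p=1$, $c=1/10$, and let $\delta>0$ be small. Take the three functions $x-c$, $-x-c$ and $-\delta x$. From $x_0=1$ the algorithm adds the first two and reaches $x_2=0$. It then adds copies of the third. After $j$ copies the iterate solves

$$2e^{\delta x-c}\sinh x=j\delta,$$

so it moves to the right in steps of at most $\delta$.

When the iterate passes $c/(1+\delta)$, the function $x-c$ is added again. At that moment $j\delta\to2e^{-c}\sinh c$ as $\delta\to0$. The next iterate therefore tends to the root of $2e^x-e^{-x}=2\sinh c$, which is smaller than $-0.27$. Since $\alpha^*\le0$, an error above $1/6$ occurs at an iteration of order $1/\delta$.

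Here $r=1$, $\Omega=2$ and $p=1$ for all small $\delta$. So Theorem 6 cannot be replaced by a bound on the individual error $\gamma_m$ that depends only on $m,r,\Omega,p$ and tends to zero.

## 6. CONCLUSION

For convex Lipschitz min-max programs, the entropic exchange method reaches the exact optimum at every fixed parameter, once indices are allowed to repeat. For data of finite rank, the total error of any $N$ iterates is logarithmic in $N$, and the sharp asymptotic constant for the first $N$ iterates is $r/(2p)$. In this iteration it is the cutting planes for the constraints that force the parameter to grow, and Algorithm 3 does without them.

All our results assume that the subproblems and the most violated indices are computed exactly. They do not cover the rule of Lin et al. (2012) that accepts any violated index. The bounds describe this particular method, and localization methods such as the ellipsoid method have a better dependence on the accuracy. We do not know whether Theorem 5 holds under convexity and continuity alone, or whether the logarithm in (12) can be removed.

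## REFERENCES

1. Auslender, A., Goberna, M.A. and López, M.A. (2009). Penalty and smoothing methods for convex semi-infinite programming. *Mathematics of Operations Research*, 34(2): 303-319.
2. Bennett, C., DeVore, R.A. and Sharpley, R. (1981). Weak-$L^\infty$ and BMO. *Annals of Mathematics*, 113(3): 601-611.
3. Dann, C., Lattimore, T. and Brunskill, E. (2017). Unifying PAC and regret: uniform PAC bounds for episodic reinforcement learning. *Advances in Neural Information Processing Systems*, 30.
4. Danskin, J.M. (1954). Fictitious play for continuous games. *Naval Research Logistics Quarterly*, 1(4): 313-320.
5. Fang, S.-C., Rajasekera, J.R. and Tsao, H.S.J. (1997). *Entropy optimization and mathematical programming*, Kluwer Academic Publishers, Boston, MA.
6. Gaillard, P., Gerchinovitz, S., Huard, M. and Stoltz, G. (2019). Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss. *Proceedings of Machine Learning Research*, 98: 404-432.
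7. Harvey, N.J.A., Liaw, C., Plan, Y. and Randhawa, S. (2019). Tight analyses for non-smooth stochastic gradient descent. *Proceedings of Machine Learning Research*, 99: 1579-1613.
8. Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69: 169-192.
9. Lemaréchal, C., Nemirovskii, A. and Nesterov, Yu. (1995). New variants of bundle methods. *Mathematical Programming*, 69: 111-147.
10. Lin, J.-Y., Wu, S.-Y. and Sheu, R.-L. (2012). Continuous min-max programs with semi-infinite constraints. *International Journal of Operations Research*, 9(1): 12-26.
11. Robinson, J. (1951). An iterative method of solving a game. *Annals of Mathematics*, 54(2): 296-301.
12. Shamir, O. and Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *Proceedings of Machine Learning Research*, 28(1): 71-79.
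13. Sheu, R.-L. and Lin, J.-Y. (2004). Solving continuous min-max problems by an iterative entropic regularization method. *Journal of Optimization Theory and Applications*, 121(3): 597-612.
14. Tseng, P. and Bertsekas, D.P. (1993). On the convergence of the exponential multiplier method for convex programming. *Mathematical Programming*, 60: 1-19.
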